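# A Doubly Logarithmic Law for Data-Adaptive Censoring in Distributed Regression with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive censoring lets the nodes of a network discard streaming observations without retaining anything about them. This paper asks how many of $n$ observations must stay uncensored in order to estimate a $p$-dimensional vector. The noise is bounded, and its density behaves like $(\text{distance to the edge})^{\alpha-1}$ with $\alpha\ge1$. Let $N=n/p$. For independent light-tailed regressors, every causal censoring scheme needs $(1-o(1))(p/\alpha)\ln\ln N$ uncensored data to reach mean-square deviation (MSD) $O(N^{-2/\alpha})$. For $\alpha<2$, under a Lipschitz condition on the density, this MSD has the best order possible without censoring. An in-network algorithm with $O(p)$ operations per datum attains the bound with $p$ replaced by $p+2\alpha+1$. It requires a known horizon and noise bound, regressor directions whose law is comparable to the uniform one, and a network that is not too large relative to $N$. Under these conditions, as $p$ and $N$ grow, the optimal MSD with $\kappa p$ uncensored data is $N^{-(2/\alpha)(1-e^{-\alpha\kappa})+o(1)}$. For uniform noise, about $0.69p$ uncensored data therefore give MSD $1/N$, the order of least-squares on the whole stream. For a fixed dimension and network, order $p\ln\ln n$ also suffices for any known bounded regressor laws with nonsingular total covariance.

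***Index Terms***— Distributed networks, data-adaptive censoring, bounded noise, set-membership filtering, minimax lower bounds

## 1. INTRODUCTION

Nodes that solve a regression problem together can save computation and communication by ignoring observations that they already predict well. Wang, Yu, Ling, Berberidis and Giannakis [1, 2] built this idea into distributed recursive least-squares (D-RLS). Their algorithms censor a fixed fraction of the data, and their aim is to keep the accuracy of the uncensored algorithm. This raises the question of how far censoring can go before accuracy must be lost.

For Gaussian noise, a constant fraction of the data has to be kept (Proposition 1(b) below). We show that bounded noise, such as the error of a dithered quantizer, behaves very differently. The required number of uncensored data can be doubly logarithmic in the length of the stream. In high dimension, we also determine the optimal error exponent for every budget proportional to the dimension.

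### 1.1. Related Works

Centralized censored RLS was proposed in [3], and censoring for estimation at a fusion center was studied in [4]. The network algorithms of [1] have a stated MSD bound of $O(\ln t/t)$ under Gaussian noise. The journal version [2] proves this rate for the squared mean-root deviation. Both use a number of uncensored data proportional to the stream length.

Selective updating under bounded noise is the subject of set-membership filtering [5, 6]. For uniform noise, Rangan and Goyal [7] gave a recursive projection algorithm and a lower bound of order $1/n^2$ on the MSD. Powell [8] proved that their algorithm attains this order. Batch estimators are analyzed in [9, 10]. These results do not determine how few updates suffice. Our algorithm uses the projection step of this literature, together with the Kaczmarz–Motzkin idea that strongly violated constraints give faster progress [11]. Its new element is the threshold schedule.

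The closest precedent for a doubly logarithmic count is dynamic pricing. Kleinberg and Leighton [12] obtained $\Theta(\log\log T)$ regret by a slow one-sided search. Liu, Paes Leme and Schneider [13] obtained $O(d\log\log T+d\log d)$ in dimension $d$, and our Theorem 3 adapts their unbalanced volume cuts. Their learner remembers every context, whereas a censored regressor is lost. Their lower bound uses coordinate contexts and holds up to a constant factor. Ours covers all light-tailed regressor laws and arbitrary censoring rules, and its leading constant is sharp in high dimension. Streaming algorithms with few state changes are studied for other problems in [14].

### 1.2. Contributions and Paper Organization

Section 2 defines censoring schemes and develops the algorithm. Section 3 states and proves three theorems, all for the bounded noise of Assumption 1.

- **Theorem 1** is a lower bound for every causal scheme, even one with free and instantaneous communication.
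- **Theorem 2** shows that a simple in-network algorithm meets this bound to first order in high dimension, under the direction and network conditions stated there.
- **Theorem 3** removes the direction condition for a fixed dimension and network. It loses a constant factor and computational efficiency.

Section 4 gives an example and lists limitations.

**Notation.** Boldface letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\hat{\mathbf h}=\mathbf h/\|\mathbf h\|$. We write $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. The uniform law on the unit sphere is $\mathcal U$. Mutual information $I$ and differential entropy $H$ are in nats. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $\alpha,A$ below and may change between occurrences.

## 2. ALGORITHM DEVELOPMENT

### 2.1. Problem Statement

A connected network has $J$ nodes. Fix a spanning tree of diameter at most $D$, where $D\ge1$. A message travels one hop per slot. In slot $t=1,\dots,T$, node $j$ observes
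$$x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t),\qquad \mathbf s_0\in\mathbb R^p,\quad\|\mathbf s_0\|\le1 .$$
All regressors and noises are independent. At node $j$ the regressors have law $\mu_j$ and the noise has density $f_j$. Put
$$n=JT,\qquad N=n/p,\qquad \ell=\ln N,\qquad p'=p+2\alpha+1,\qquad \mu=J^{-1}\textstyle\sum_j\mu_j .$$

**Assumption 1.** *There are $\alpha\ge1$ and $A\ge1$ such that every $f_j$ vanishes outside $(-1,1)$ and*
$$A^{-1}(1-|z|)^{\alpha-1}\le f_j(z)\le A(1-|z|)^{\alpha-1},\qquad |z|<1 .$$
*Moreover, $E\exp(\|\mathbf h_j(t)\|^2/4p)\le A$.*

Uniform and truncated Gaussian noise have $\alpha=1$. Triangular noise has $\alpha=2$.

**Assumption 2.** *Under $\mu$, $\mathbf h\neq\mathbf 0$ almost surely, and for every Borel subset $B$ of the sphere,*
$$\Pr(\hat{\mathbf h}\in B,\ \|\mathbf h\|\ge\sqrt p/A)\ge\mathcal U(B)/A,\qquad E\big[\|\mathbf h\|^\alpha 1\{\hat{\mathbf h}\in B\}\big]\le Ap^{\alpha/2}\,\mathcal U(B).$$

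Assumption 2 concerns only the network average. Standard Gaussian regressors satisfy both regressor conditions with $A$ independent of $p$.

List the data as $(\mathbf h_i,x_i)$, $i=1,\dots,n$, slot by slot. A *censoring scheme* chooses indicators $c_i\in\{0,1\}$ and records
$$Y_i=(\mathbf h_i,x_i)\ \text{ if }c_i=1,\qquad Y_i=*\ \text{ if }c_i=0 .$$
The indicator $c_i$ may be any measurable function of the current datum, the earlier records $Y^{i-1}$, and independent shared randomness. The estimate $\hat{\mathbf s}$ may be any function of $Y^n$ and that randomness. Thus a scheme may exploit the times at which nodes stay silent, but it forgets the censored data themselves. The algorithms of [1] are censoring schemes when their noise variances are given.

A scheme has *accuracy* $r$ and *cost* $K$ if
$$E\|\hat{\mathbf s}-\mathbf s_0\|^2\le r^2\quad\text{and}\quad E\textstyle\sum_ic_i\le K\qquad\text{for all }\|\mathbf s_0\|\le1 .$$
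Let $K^*(r)$ be the infimum of the cost at accuracy $r$.

### 2.2. Innovation-Based Censoring Revisited

Let $\mathbf s$ be the current estimate and $\mathbf e=\mathbf s_0-\mathbf s$. As in [1], we keep a datum when its innovation is large, but we place the threshold above the noise bound:
$$|x-\mathbf h^T\mathbf s|>1+\tau\|\mathbf h\|. \tag{1}$$
If (1) holds and $\sigma=\operatorname{sign}(x-\mathbf h^T\mathbf s)$, then $\sigma\hat{\mathbf h}^T\mathbf e>\tau$. Hence the update $\mathbf s^+=\mathbf s+\tau\sigma\hat{\mathbf h}$ satisfies
$$\|\mathbf s_0-\mathbf s^+\|^2\le\|\mathbf e\|^2-\tau^2. \tag{2}$$
The error therefore never increases.

A large $\tau$ admits only regressors that are unusually well aligned with $\mathbf e$. Heuristically, at error $w$ about $Nw^\alpha$ data per unknown can expose the error. Waiting for the best aligned of them lowers $\ln w$ by about $\ln(Nw^\alpha)/p$. Each update then multiplies $\ln(Nw^\alpha)$ by about $1-\alpha/p$. The following schedule achieves this without knowing $w$.

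### 2.3. The Swept-Threshold Strategy

Given a target $r\le1$, put $a=\ln(Nr^\alpha)$ and $g(u)=u-(2\alpha+6)\ln u$. Starting from $a_0=\ell$, define
$$R_m=(e^{a_m}/N)^{1/\alpha},\qquad \delta_m=e^{-2g(a_m)/p'},\qquad \rho_m=\sqrt{1-\delta_m},\qquad \tau_m=\rho_mR_m,$$
$$\eta_m=\delta_m/a_m^2,\qquad a_{m+1}=a_m-\alpha\eta_m,\qquad F_m=\Big\lfloor\frac{T\eta_m}{2Da_m^2}\Big\rfloor .$$
Thus $R_0=1$ and $R_{m+1}=R_me^{-\eta_m}$. Let $M$ be the first index with $a_M\le a-\alpha$. Finally, set
$$\Psi(u)=\frac{p'}{\alpha}\int_{a-\alpha}^u\frac{dy}{g(y)},\qquad k=\lceil\Psi(\ell)\rceil .$$

**Algorithm 1** (Swept-threshold censoring)

All nodes start from $\mathbf s=\mathbf 0$. Phase $m=0,\dots,M-1$ consists of $F_m$ frames of $2D$ slots. Each frame proceeds as follows.

1. *Listen for $D$ slots.* Each node tests its data by (1) with $\tau=\tau_m$ until one passes. That datum is uncensored, and the node forms the candidate $\mathbf s+\tau_m\sigma\hat{\mathbf h}$, labeled by its node index.
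2. *Flood for $D$ slots.* Candidates travel along the tree. A node forwards a candidate only if its label is the smallest that the node has seen in this frame.
3. *Update.* If there was a candidate, all nodes adopt the one with the smallest label.

All other data are censored. The algorithm stops after $k$ updates or at the end of the last phase.

A test or an update costs $O(p)$ operations. Each uncensored datum causes at most $J-1$ transmissions of a labeled $p$-vector, and nothing else is transmitted.

## 3. THEORETICAL ANALYSIS

### 3.1. Main Results

**Theorem 1.** *Under Assumption 1, there are $C$ and $N_0$, depending only on $\alpha$ and $A$, such that for all $p\ge1$, $N\ge N_0$ and $r\ge N^{-1/\alpha}$,*
$$K^*(r)\ \ge\ \frac p\alpha\,\ln\frac{\ln N}{\ln(Nr^\alpha)+C\ln\ln N}. \tag{3}$$

**Theorem 2.** *Under Assumptions 1 and 2, there are $a_*$ and $C$, depending only on $\alpha$ and $A$, with the following property. Suppose that $r\le1$, that $a=\ln(Nr^\alpha)\ge a_*$, and that*
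$$JD\le N^{1-2/p'}/\ell^{2\alpha+8}. \tag{4}$$
*Then Algorithm 1 finishes within $T$ slots and has accuracy $r$ at every node. Its cost is at most $k(1+1/\ell)$, where*
$$k\le\Big\lceil\frac{p'}{\alpha}\Big(\ln\frac{\ln N}{a}+C\,\frac{\ln a}{a}\Big)\Big\rceil. \tag{5}$$

Since $p'\ge4$, condition (4) holds for any fixed network once $N$ is large. Substituting into (3) and (5) gives the following law.

**Corollary 1.** *Let Assumptions 1 and 2 hold with fixed $\alpha,A$, and let $N\to\infty$ subject to (4).*

*(a) For every sufficiently large constant $C_1$, uniformly in $p$,*
$$(1-o(1))\frac p\alpha\ln\ln N\le K^*(C_1N^{-1/\alpha})\le(1+o(1))\frac{p+2\alpha+1}{\alpha}\ln\ln N .$$

*(b) If also $p\to\infty$, then for every fixed $\gamma\in(0,1)$,*
$$\frac{K^*(N^{-\gamma/\alpha})}{p}\to\frac1\alpha\ln\frac1{1-\gamma}.$$
*Equivalently, for fixed $\kappa>0$, the least worst-case MSD at cost $\kappa p$ is*
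$$N^{-(2/\alpha)(1-e^{-\alpha\kappa})+o(1)}. \tag{6}$$

The next theorem covers other regressor laws, including networks in which each node has one fixed regression vector.

**Theorem 3.** *Fix $p$, the network, and regressor laws of bounded support with $\sum_jE[\mathbf h_j\mathbf h_j^T]\succ\mathbf 0$. Suppose that these laws are known and that Assumption 1 holds. For all large $n$, an in-network scheme has MSD at most $C'n^{-2/\alpha}$ and never uses more than $(4\alpha+9)\,p\log_2\ln n$ uncensored data. The constant $C'$ does not depend on $n$.*

By Theorem 1, this count is optimal as $n\to\infty$, up to a factor depending only on $\alpha$.

The following benchmarks show when the accuracy above is the full-data accuracy, and why Gaussian noise admits no such law. They use standard methods, and the rate in (a) is classical for fixed $p$ [15].

**Proposition 1.** *(a) Let Assumption 1 hold with $\alpha<2$, and let each $f_j(z)/(1-|z|)^{\alpha-1}$ be $A$-Lipschitz on $(-1,1)$. For $N\ge1$, every estimator that uses all $n$ data has worst-case MSD at least $cN^{-2/\alpha}$.*

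*(b) Keep the regressor condition of Assumption 1, but let the nodes share a fixed, absolutely continuous noise density $f$ with finite Fisher information. For every $C_0$ there is $c_0>0$ such that $K^*(\sqrt{C_0/N})\ge c_0n$ for all large $N$.*

### 3.2. Proof of Theorem 1

We reveal the unknown vector at a resolution $w$ and measure the information that the records still carry. An uncensored datum carries much information only if its noise lies within about $w$ of the edge. We then average over $w$ with weights under which each datum counts about once.

Put $R=\ell^{-2}$. We may assume $r<R$, since otherwise the right side of (3) is nonpositive for $C\ge2\alpha$. Take a scheme with accuracy $r$ and cost $K$. Draw $\mathbf s_0=\boldsymbol\theta$ uniformly from the cube $[-R/\sqrt p,R/\sqrt p]^p$. All information quantities are conditional on the shared randomness.

For $0<w\le R$, let $\mathbf z_w=\boldsymbol\theta+w\mathbf g/\sqrt p$, where $\mathbf g$ is an independent standard Gaussian vector. Define
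$$I_w=I(\boldsymbol\theta;Y^n\mid\mathbf z_w),\qquad I_\infty=I(\boldsymbol\theta;Y^n).$$
We have $H(\boldsymbol\theta)=p\ln(2R/\sqrt p)$. The Gaussian maximum-entropy bound gives $H(\boldsymbol\theta\mid Y^n)\le\frac p2\ln(2\pi er^2/p)$, and also
$$H(\boldsymbol\theta\mid\mathbf z_w)=H(\boldsymbol\theta)+H(\mathbf z_w\mid\boldsymbol\theta)-H(\mathbf z_w)\ge p\ln(\sqrt3\,w/\sqrt p).$$
Therefore
$$I_w\ge p\ln(\min\{w,R\}/r)-p,\qquad w\in(0,R]\cup\{\infty\}. \tag{7}$$

Let $\Delta_i=1-|\epsilon_i|$, and let $\omega(\Delta)=\ln\big(\ell(1+N\Delta^\alpha)\big)$.

**Lemma 1.** *For $w\in(0,R]\cup\{\infty\}$,*
$$I_w\le C(K+p)+E\sum_ic_i\,1\{\Delta_i<3\ell^2w\}\,\omega(\Delta_i).$$

*Proof.* We bound the $i$th term of the chain rule. Given $Y^{i-1}$ and the shared randomness, the censoring rule is a fixed function $c_i(\mathbf h,x)$. Let $f$ and $\mu_j$ be the laws at the node that observes datum $i$.

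*Step 1: a reference law.* Let $\nu(\mathbf h,x)>0$ depend on the past and on $\mathbf z_w$, and put $|\nu|=\int c_i\nu\,d\mu_j\,dx$. Give the symbol $*$ probability $1/(1+|\nu|)$, and give uncensored data the density $c_i\nu/(1+|\nu|)$. Mutual information is at most the mean divergence from any such reference law. Since $(1-q)\ln(1-q)\le0$ for $q\in[0,1]$, this yields
$$I(\boldsymbol\theta;Y_i\mid Y^{i-1},\mathbf z_w)\le E\Big[c_i\ln\frac{f(\epsilon_i)}{\nu(\mathbf h_i,x_i)}\Big]+E|\nu|. \tag{8}$$

Put $b=\ell^2w$ and choose $\nu=\nu_1+\nu_2$, where
$$\nu_1=f(x-\mathbf h^T\mathbf z_w)\,1\{1-|x-\mathbf h^T\mathbf z_w|\ge2b\},$$
$$\nu_2=\frac1{\ell(1+Nu)(1+u)},\qquad u=u(\mathbf h,x)=\Big|\int_0^xc_i(\mathbf h,y)\,dy\Big| .$$
For $w=\infty$, take $\nu_1=0$. The variable $u$ is the length of the uncensored set between $0$ and $x$. Changing variables to $u$ on each side of the origin gives, for every censoring rule,
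$$|\nu_2|\le2\int_0^\infty\frac{du}{\ell(1+Nu)(1+u)}=\frac2{N-1}.$$

*Step 2: a likely event.* Let $G$ be the event that $|\mathbf h_i^T\boldsymbol\theta|\le1$ and $|\mathbf h_i^T(\mathbf z_w-\boldsymbol\theta)|\le b$. Omit the second condition if $w=\infty$. Assumption 1 gives $\Pr(\|\mathbf h_i\|>\ell\sqrt p)\le Ae^{-\ell^2/4}$. When $\|\mathbf h_i\|\le\ell\sqrt p$, each condition fails with probability at most $2e^{-\ell^2/2}$, by Hoeffding's inequality and the Gaussian tail bound. Hence $\Pr(G^c)\le Ce^{-\ell^2/4}$.

On $G$, the distances of $x-\mathbf h_i^T\boldsymbol\theta$ and $x-\mathbf h_i^T\mathbf z_w$ from the edge differ by at most $b$. Assumption 1 then gives $\nu_1\le Cf(x-\mathbf h_i^T\boldsymbol\theta)$. Since always $\int\nu_1\,dx\le1$, we obtain
$$E|\nu|\le C\,Ec_i+C/N .$$

*Step 3: the logarithmic term.* On $G^c$, use $u\le|x_i|$ to get $\ln(f/\nu)\le\ln(A\ell N)+2|x_i|$. As $Ex_i^2\le C$, the Cauchy–Schwarz inequality bounds this contribution by $C/N$.

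On $G\cap\{\Delta_i\ge3b\}$, we have $1-|x_i-\mathbf h_i^T\mathbf z_w|\ge\max\{2b,2\Delta_i/3\}$. Thus $f(\epsilon_i)/\nu_1\le C$.

On the rest of $G$ we use $\nu_2$. Let $\bar u\le2$ be the length of the uncensored set inside $[\mathbf h_i^T\boldsymbol\theta-1,\mathbf h_i^T\boldsymbol\theta+1]$. This interval contains both $0$ and $x_i$, so $u\le\bar u$. Therefore
$$\ln\frac{f(\epsilon_i)}{\nu_2}\le\ln\big(3A\ell\,\Delta_i^{\alpha-1}(1+N\bar u)\big)\le C+\omega(\Delta_i)+\ln_+\frac{\bar u}{\Delta_i}.$$

It remains to control the last term. Condition on the past, $\mathbf h_i$ and $\boldsymbol\theta$, which fixes $\bar u$. Then
$$E\Big[c_i\ln_+\frac{\bar u}{\Delta_i}\Big]\le2A\int_0^{\bar u}y^{\alpha-1}\ln\frac{\bar u}y\,dy=\frac{2A\bar u^\alpha}{\alpha^2},\qquad Ec_i\ge\frac2A\int_0^{\bar u/2}y^{\alpha-1}dy=c\,\bar u^\alpha .$$
The second bound holds because, for $\alpha\ge1$, the lower envelope of $f$ is smallest at the edges. So the last term contributes at most $C\,Ec_i$. Summing (8) over $i$ and using $n/N=p$ proves the lemma. ∎

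We now average over resolutions. For $w\in[r,R]$ put
$$\Omega(w)=\ln(Nw^\alpha)+(2\alpha+2)\ln\ell .$$
Since $Nw^\alpha\ge1$, we have $\omega(3\ell^2w)\le\Omega(w)$ for large $N$. Also $\Omega(R)\ge\ell$. Let $\Pi$ be the measure on $[r,R]\cup\{\infty\}$ defined by
$$\Pi\big([w,R]\cup\{\infty\}\big)=1/\Omega(w).$$

For datum $i$, put $w_i=\max\{r,\Delta_i/(3\ell^2)\}\le R$. The resolutions at which this datum enters the sum in Lemma 1 have $\Pi$-measure at most $1/\Omega(w_i)$. Moreover $\omega(\Delta_i)\le\Omega(w_i)$. The law of $(c_i,\Delta_i)$ does not depend on $w$, so
$$\int I_w\,d\Pi\le K+C(K+p)/\Omega(r).$$
On the other hand, (7) and Fubini's theorem give
$$\int I_w\,d\Pi+\frac p{\Omega(r)}\ge p\int_r^R\frac{dw}{w\,\Omega(w)}=\frac p\alpha\ln\frac{\Omega(R)}{\Omega(r)}\ge\frac p\alpha\ln\frac{\ell}{\Omega(r)} .$$

If $K\ge p\ln\ell$, then (3) already holds. Otherwise the last two displays give
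$$K\ge\frac p\alpha\ln\frac{\ell}{\Omega(r)e^{y}},\qquad y=\frac{C\ln\ell}{\Omega(r)} .$$
Since $\Omega(r)\ge\ln\ell$, the quantity $y$ is bounded. Hence $\Omega(r)e^y\le\Omega(r)+C\ln\ell$, which proves (3). ∎

### 3.3. Proof of Theorem 2

Choose $a_*$ large. Then $g$ is increasing on $[a-\alpha,\infty)$, and $u/2\le g(u)\le u$ there. For $m<M$ it follows that
$$\frac1{2p}\le\rho_m^2\le\frac{2a_m}{p'},\qquad \delta_m\ge e^{-2a_m/p'}\ge N^{-2/p'},\qquad\eta_m\le\frac14 .$$
The definitions also give the identity
$$R_m^\alpha\,\delta_m^{\alpha+(p-1)/2}=\frac{a_m^{2\alpha+6}}{N\delta_m}. \tag{9}$$
Furthermore,
$$\sum_{m<M}e^{-3a_m}\le\sum_{m<M}\frac{\eta_m}{a_m^2}\le\frac1\alpha\int_{a_M}^{\infty}\frac{du}{u^2}\le1. \tag{10}$$
By (10), the phases fit within $T$ slots. By (4), the quantity rounded down in $F_m$ is at least $1$, so $F_m\ge n\delta_m/(4JDa_m^4)$.

**Lemma 2.** *Fix the error $\mathbf e$. Let $\bar q$ be the probability that a fresh datum passes (1) with $\tau=\tau_m$, averaged over the nodes.*

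*(a) If $\|\mathbf e\|\ge R_{m+1}$, then $\bar q\ge q_m:=c\,a_m^{11/2}/(N\delta_m)$, where $c\le1$.*

*(b) If $\|\mathbf e\|\le R_m$, then $\bar q\le Ca_m^{2\alpha+6}/(N\delta_m)$.*

*(c) Always, $\bar q\le C\|\mathbf e\|^\alpha$.*

*Proof.* Drop the index $m$ from $R,\delta,\rho,\tau,\eta$, and assume $\mathbf e\ne\mathbf 0$. Put $y=(|\mathbf h^T\mathbf e|-\tau\|\mathbf h\|)_+$. Given $\mathbf h$, the probability of passing lies between $c\min\{y,1\}^\alpha$ and $Ay^\alpha$.

Let $\xi=|\hat{\mathbf h}^T\mathbf e|/\|\mathbf e\|$ and $V=-\ln(1-\xi^2)$. Under $\mathcal U$, for all $v\ge0$,
$$\frac{c\,e^{-(p-1)v/2}}{\sqrt{1+pv}}\le\Pr(V\ge v)\le e^{-(p-1)v/2}. \tag{11}$$
For $p=1$ this is trivial, since $V=\infty$. For $p\ge2$, $V$ has density $C_pe^{-(p-1)v/2}(1-e^{-v})^{-1/2}$, where $C_p=\Gamma(\frac p2)/(\sqrt\pi\,\Gamma(\frac{p-1}2))\ge c\sqrt p$. The lower bound follows by integrating over $[v,v+1/p]$. The upper bound follows by shifting the integral, since $(1-e^{-v})^{-1/2}$ decreases.

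From now on take $v=-\ln\delta$, so that $pv\le2a_m$.

(a) For large $a_*$,
$$1-\rho^2e^{4\eta}\ge\delta-8\eta\rho^2\ge\delta\Big(1-\frac{16}{a_mp'}\Big)\ge\delta e^{-1/p}.$$
Thus $V\ge v+1/p$ implies $\xi\ge\rho e^{2\eta}$, and hence $|\hat{\mathbf h}^T\mathbf e|\ge\tau(1+\eta)$. If also $\|\mathbf h\|\ge\sqrt p/A$, then $y\ge\eta R/(2A)$. Assumption 2 and (11) give
$$\bar q\ge c(\eta R)^\alpha\delta^{(p-1)/2}a_m^{-1/2}.$$
Now apply (9).

(b) We have $(\xi-\rho)_+\le(\delta-e^{-V})_+/\rho$. Under $\mathcal U$,
$$E(\delta-e^{-V})_+^\alpha\le Cp^{-\alpha}\delta^{\alpha+(p-1)/2}.$$
This is immediate for $p=1$. For $p\ge2$ it follows from (11) and $(\delta-e^{-V})_+\le\delta(V-v)_+$. Assumption 2 therefore gives $\bar q\le CR^\alpha(\rho\sqrt p)^{-\alpha}\delta^{\alpha+(p-1)/2}$. Use $\rho^2p\ge1/2$ and (9).

(c) Use $y\le\|\mathbf h\|\|\mathbf e\|\xi$, Assumption 2, and $E_{\mathcal U}\xi^\alpha\le Cp^{-\alpha/2}$. ∎

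*Failure probability.* Say that phase $m$ *fails* if no earlier phase failed and, at its end, fewer than $k$ updates have been made in total and $\|\mathbf e\|>R_{m+1}$.

A failing phase starts with $\|\mathbf e\|\le R_m$. By (2), the number of updates in it is at most
$$(R_m^2-R_{m+1}^2)/\tau_m^2\le2\eta_m/\rho_m^2\le p .$$
By (4), $JDq_m\le1$. So while $\|\mathbf e\|>R_{m+1}$ and the algorithm is running, each frame produces an update with conditional probability at least
$$1-e^{-JDq_m}\ge JDq_m/2=:\pi_m .$$
We have $F_m\pi_m\ge cp\,a_m^{3/2}$. Comparison with a binomial variable and the exponential Markov inequality give
$$\Pr(\text{phase }m\text{ fails})\le e^{\,p-F_m\pi_m/2}\le e^{-5a_m}. \tag{12}$$

*Accuracy.* Suppose that no phase fails. If fewer than $k$ updates occur, the final error is at most $R_M\le re^{-1}$.

Otherwise, every update in phase $m$ occurs with $\|\mathbf e\|\le R_m$. By (2), it multiplies $\|\mathbf e\|^2$ by at most $\delta_m$. Thus it lowers $u=\ln(N\|\mathbf e\|^\alpha)\le a_m$ by at least $\alpha g(a_m)/p'$. If $u$ remains above $a-\alpha$, this lowers $\Psi(u)$ by at least $1$. After $k$ updates we must have $u\le a-\alpha$, so again $\|\mathbf e\|\le re^{-1}$.

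If phase $m$ fails, the final error is at most $R_m$. Since $R_m^2\le N^{-2/\alpha}e^{2a_m}$, (10) and (12) yield
$$E\|\mathbf e\|^2\le r^2e^{-2}+N^{-2/\alpha}\sum_me^{-3a_m}\le r^2 .$$
Bound (5) follows by integrating $1/g(y)\le1/y+C(\ln y)/y^2$.

*Cost.* Let $X$ be the number of uncensored data in a frame. Given the past, $X$ is a sum of independent indicators with mean at most $\lambda=JD\bar q$. Charging each successful node other than the first gives
$$E[(X-1)_+\mid\text{past}]\le\lambda\Pr(X\ge1\mid\text{past}).$$
At most $k$ frames have $X\ge1$. The cost is therefore at most $k+kE\lambda^*$, where $\lambda^*$ is the largest value of $\lambda$ during the run.

Until a phase has failed, Lemma 2(b) and (4) give $\lambda\le C\ell^{-2}$. After phase $m$ fails, Lemma 2(c) and (4) give $\lambda\le Ce^{a_m}\ell^{-2}$. By (10) and (12), $E\lambda^*\le C\ell^{-2}\le1/\ell$. ∎

### 3.4. Proof of Theorem 3

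Here constants may depend on everything except $n$. Let $\|\mathbf h\|\le B$, with $B\ge1$. By the Paley–Zygmund inequality, there is $\zeta\in(0,1)$ such that $\mu(|\mathbf h^T\mathbf u|\ge\zeta)\ge\zeta$ for every unit vector $\mathbf u$.

In a *round*, the nodes test one datum each in turn, and $D$ slots are reserved after each test for flooding. A round ends at its first uncensored datum. At least $cn$ rounds are available.

*The scheme.* Start from $\mathbf s=\mathbf 0$. Put $a_i=2^{-i}\ln n$ and $w_i=(e^{a_i}/n)^{1/\alpha}$. Run stages $i=0,1,\dots$ as long as $a_i$ exceeds a large constant. In stage $i$, set
$$\beta=e^{-a_i/(4\alpha+8)},\qquad d=\frac{\zeta\beta w_{i+1}}{8pB},\qquad \Phi_0=\frac{\zeta\beta}4(2Bd)^\alpha,\qquad L=\Big\lceil\frac{C_2a_i}{\Phi_0}\Big\rceil,$$
where $C_2$ is chosen below.

The nodes maintain a convex set $S$, initially the ball of radius $2w_i$ around $\mathbf s$. For $\mathbf h\ne\mathbf 0$, define $y(\mathbf h)$ so that $\{\mathbf v\in S:\mathbf h^T\mathbf v\ge y(\mathbf h)\}$ has a fraction $\beta$ of the volume of $S$. Define the convex function
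$$\Phi(\mathbf v)=\int_{\mathbf h\neq\mathbf 0}\big(\mathbf h^T\mathbf v-y(\mathbf h)-2Bd\big)_+^\alpha\,d\mu .$$
The set $S$ is cut in two ways, and $y$ and $\Phi$ are recomputed after each cut.

- A datum is uncensored if $\mathbf h\ne\mathbf 0$ and $x-1\ge y(\mathbf h)+Bd$. Then $S$ is intersected with $\{\mathbf h^T\mathbf v\ge y(\mathbf h)\}$.
- After $L$ silent rounds with the same $S$, it is intersected with $\{\Phi\le\Phi_0\}$.

If $S$ has less volume than a ball of radius $d$, the stage ends with $\mathbf s$ unchanged. Otherwise, if $\operatorname{diam}S\le w_{i+1}$, it ends with $\mathbf s$ replaced by the centroid of $S$.

*Progress.* The first kind of cut multiplies the volume by $\beta$.

For the second kind, $\operatorname{diam}S>w_{i+1}$. So with $\mu$-probability at least $\zeta$, the range of $\mathbf h^T\mathbf v$ over $S$ has length at least $\zeta w_{i+1}$. For such $\mathbf h$ and for $\mathbf v$ uniform on $S$, the density of $\mathbf h^T\mathbf v$ is at most $p/(\zeta w_{i+1})$. Indeed, $S$ contains the two cones that join any section to the extreme points in direction $\mathbf h$. Consequently
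$$\Pr_{\mathbf v}\big(\mathbf h^T\mathbf v\ge y(\mathbf h)+4Bd\big)\ge\beta/2 .$$
By Fubini's theorem, for at least a fraction $\zeta\beta/4$ of the points $\mathbf v$, this event has $\mu$-probability above $\zeta\beta/4$. These points have $\Phi(\mathbf v)>\Phi_0$ and are removed.

Since $\ln(2w_i/d)\le a_i$, the log-volume can fall by at most $pa_i$ before the last cut. A stage thus contains at most $(4\alpha+8)p+1$ uncensored data and at most $Ca_i/\beta$ cuts. It lasts at most
$$CLa_i/\beta\le Cna_i^2e^{-a_i/2}\beta^{-\alpha-2}=Cna_i^2e^{-a_i/4}$$
rounds. These durations sum to less than the available time if the stopping constant is large. There are at most $\log_2\ln n$ stages, which proves the count.

*Accuracy.* Suppose that $\|\mathbf s-\mathbf s_0\|\le w_i$ at the start of stage $i$. Then $S$ contains the ball of radius $d$ around $\mathbf s_0$. The first kind of cut preserves this ball, because $\mathbf h^T\mathbf s_0\ge x-1$.

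If the second kind would remove a point of the ball, then
$$\int_{\mathbf h\neq\mathbf 0}\big(\mathbf h^T\mathbf s_0-y(\mathbf h)-Bd\big)_+^\alpha d\mu>\Phi_0 .$$
The base of this power is at most $4B$. By Assumption 1, each round then yields an uncensored datum with probability at least $c\Phi_0$. For large $C_2$, $L$ silent rounds have probability at most $e^{-4a_i}$.

A union bound over the cuts shows that the stage ends with $\|\mathbf s-\mathbf s_0\|\le w_{i+1}$, except with probability $e^{-3a_i}$. If stage $i$ is the first to miss its target, the final error is at most $w_i+2\sum_{j\ge i}w_j\le5w_i$. Hence the MSD is at most
$$Cn^{-2/\alpha}+25\sum_iw_i^2e^{-3a_i}\le C'n^{-2/\alpha}.\qquad∎$$

### 3.5. Proof of Proposition 1

(a) Use the cube prior of Section 3.2 with $R=w:=N^{-1/\alpha}$. For one datum, put $U=\mathbf h^T\boldsymbol\theta$. Then $E|U|^m\le Cw^m$ for $1\le m\le5$.

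Let $f_0(x)=w^{\alpha-1}(1+|1-|x||/w)^{-2}$, so that $\int f_0\le4w^\alpha$, and put $\tilde f=f+f_0$. Using the normalized $\tilde f$ as a reference density, together with $\ln y\le y-1$, gives
$$I(\boldsymbol\theta;x\mid\mathbf h)\le E\int\frac{(f(x-U)-\tilde f(x))^2}{\tilde f(x)}dx\le2E\int\frac{(f(x-U)-f(x))^2}{\tilde f(x)}dx+8w^\alpha .$$

Where $1-|x|\ge2|U|$, we have $|f(x-U)-f(x)|\le C|U|(1-|x|)^{\alpha-2}$. Since $\alpha<2$, this region contributes at most $C|U|^\alpha$.

Elsewhere, the integrand vanishes outside a set of length $6|U|$. On that set both densities are at most $C|U|^{\alpha-1}$, and $\tilde f\ge w^{\alpha-1}(1+2|U|/w)^{-2}$. Its expected contribution is at most $Cw^\alpha$.

The data are independent given $\boldsymbol\theta$, so their total information is at most $Cnw^\alpha=Cp$. Inequality (7) for $I_\infty$ now gives $r\ge cw$.

(b) Use the product prior with coordinate densities proportional to $\cos^2(\pi\sqrt p\,\theta/2)$ on $[-1/\sqrt p,1/\sqrt p]$. Its Fisher information matrix has trace $\pi^2p^2$. Put $\mathbf S_i=-\mathbf h_if'(\epsilon_i)/f(\epsilon_i)$. The score of $Y^n$ is the martingale $\sum_iE[\mathbf S_i\mid\boldsymbol\theta,Y^i]$. The van Trees inequality [16] therefore gives
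$$p^2/r^2\le\pi^2p^2+\sum_iE\big\|E[\mathbf S_i\mid\boldsymbol\theta,Y^i]\big\|^2 .$$

Condition on $\boldsymbol\theta$ and the past, and let $q=Ec_i$. The $i$th term equals
$$E[c_i\|\mathbf S_i\|^2]+\|E[(1-c_i)\mathbf S_i]\|^2/(1-q),$$
where the second summand is zero if $q=1$. Since $E\mathbf S_i=\mathbf 0$, the Cauchy–Schwarz inequality bounds the second summand by the first when $q\le1/2$. Otherwise it is at most $2qE\|\mathbf S_i\|^2$.

The variables $\|\mathbf S_i\|^2/p$ are uniformly integrable. So for every $\zeta>0$ there is $C_\zeta$ such that $1/r^2\le\pi^2+C_\zeta K/p+\zeta N$. Take $r^2=C_0/N$ and $\zeta=1/(2C_0)$. ∎

## 4. EXAMPLE AND LIMITATIONS

Consider noiseless measurements with standard Gaussian regressors, passed through a subtractively dithered uniform quantizer of step $2$. The resulting noise is uniform on $[-1,1]$ and independent of the signal [17], so $\alpha=1$. As $p,N\to\infty$ subject to (4), formula (6) gives the following optimal rates.

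| Uncensored data | $0.25p$ | $p\ln2$ | $p$ | $2p$ | $3p$ |
|---|---|---|---|---|---|
| Exponent $\chi$ in MSD $=N^{-\chi+o(1)}$ | 0.44 | 1 | 1.26 | 1.73 | 1.90 |

Least-squares on all the data has exponent $1$. The best full-data MSD has order $N^{-2}$, and $(1+o(1))\,p\ln\ln N$ uncensored data are necessary and sufficient to reach it.

The results have the following limitations.

- The algorithms know the horizon, the noise bound and $\alpha$. Their guarantees hold at the horizon rather than at every slot.
- The constants are not optimized, and no simulations are reported.
- For fixed $p$, the leading constant in Corollary 1(a) is only located between $p/\alpha$ and $(p+2\alpha+1)/\alpha$.
- The theorems hold for all $\alpha\ge1$, but $N^{-2/\alpha}$ is identified as the full-data order only for $\alpha<2$.
- Theorem 1 counts uncensored data. It does not bound the messages of protocols that accumulate all their data locally.

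## 5. REFERENCES

[1] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Distributed recursive least-squares with data-adaptive censoring," ICASSP, 2017.

[2] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Decentralized RLS with data-adaptive censoring for regressions over large-scale networks," IEEE Transactions on Signal Processing, vol. 66, 2018.

[3] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," IEEE Transactions on Signal Processing, vol. 64, 2016.

[4] E. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," IEEE Transactions on Signal Processing, vol. 60, 2012.

[5] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," IEEE Signal Processing Letters, vol. 5, 1998.

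[6] H. Yazdanpanah, M. V. S. Lima, and P. S. R. Diniz, "On the robustness of set-membership adaptive filtering algorithms," EURASIP Journal on Advances in Signal Processing, article 72, 2017.

[7] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," IEEE Transactions on Information Theory, vol. 47, 2001.

[8] A. M. Powell, "Mean squared error bounds for the Rangan–Goyal soft thresholding algorithm," Applied and Computational Harmonic Analysis, vol. 29, 2010.

[9] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," arXiv:1405.7094.

[10] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630.

[11] J. A. De Loera, J. Haddock, and D. Needell, "A sampling Kaczmarz–Motzkin algorithm for linear feasibility," SIAM Journal on Scientific Computing, vol. 39, 2017.

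[12] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," FOCS, 2003.

[13] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," SODA, 2021.

[14] R. Jayaram, D. P. Woodruff, and S. Zhou, "Streaming algorithms with few state changes," arXiv:2406.06821.

[15] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, vol. 1, 1995.

[17] R. M. Gray and T. G. Stockham, "Dithered quantizers," IEEE Transactions on Information Theory, vol. 39, 1993.
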